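\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Problem}{Problem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Optimal Multivariate Confidence Intervals\\ for Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A confidence area assigns an interval to each of $m$ variables, and covers a data vector if at most $l$ of the intervals are violated. Korpela et al.\ posed the problem of finding the area of least total width that covers a fraction $1-\alpha$ of a distribution. For $l>0$ this problem is not convex, even for uniform data. We give approximation schemes for all log-concave distributions, including Gaussians with arbitrary correlations. For fixed $\alpha\le 1/5$ and $\eps>0$, a randomized algorithm that sees only samples finds an area within a factor $1+\eps$ of the optimum that has coverage $1-\alpha$ with at most $(1+\eps)l$ violations. Its running time is polynomial in $m$, uniformly in $l$, with a very large constant. No extra violations are needed if $l$ is bounded, or if the variances are comparable and $l\le m/2$. Without either condition, we satisfy the original constraint with approximation ratio $O(\log(1/\alpha))$, independent of $l$ and $m$. The results rest on an inequality of Brunn--Minkowski type, which shows that, up to a small error, the non-convexity of the problem is confined to $O_\eps(l)$ variables.
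\end{abstract}

\section{Introduction}

An interval is the simplest summary of where a random quantity is likely to fall. For a random vector the closest counterpart is a list of intervals, one for each variable, which can be drawn as a band. Such a band can be very wide if it has to contain the entire vector. Korpela, Oikarinen, Puolam\"aki and Ukkonen~\cite{KOPU} therefore allow a vector to leave up to $l$ of the $m$ intervals, and call the result a \emph{confidence area}. Their main problem, \textsc{ProbCI}, is to find the area of least total width that covers, in this sense, a fraction $1-\alpha$ of a distribution.

Little is known about how to solve this problem. Korpela et al.\ replace the distribution by a finite data set, prove that the resulting problem \textsc{CombCI} is NP-hard, and use two heuristics. Their one guarantee is a ratio of $l+1$ for one-sided areas that cover every data vector. They ask for a ratio that does not depend on $l$, and for a two-sided result.

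Their hard instances encode graphs. In contrast, bands are often fitted to sampling distributions of estimators or to posteriors, which are modeled as Gaussian or, more generally, \emph{log-concave}. In this paper we ask whether \textsc{ProbCI} itself can be solved for such distributions. For $l=0$ it is a convex problem, by a theorem of Pr\'ekopa~\cite{Prekopa}. The following examples show the two difficulties that must be overcome when $l>0$.

\subsection*{Example 1: convexity fails.}
Following \cite{KOPU}, take the uniform distribution on $[0,1]^2$ with $l=1$ and $\alpha=0.1$. Areas with widths $(0.9,0)$ and $(0,0.9)$ are both feasible. Their average has widths $(0.45,0.45)$ and covers less than $70\%$ of the distribution. An algorithm must therefore decide which variables to give up, and this choice is combinatorial.

\subsection*{Example 2: correlations matter.}
The heuristic \textsc{mi} of \cite{KOPU} gives every variable its shortest interval at a common marginal level. Let $k=\lfloor\sqrt m\rfloor$ variables be independent standard normals, and let the other $m-k$ be copies of one further standard normal. Fix $l$ and let $\alpha=0.1$. The common interval has to contain all but $l$ of the $k$ independent variables, so \textsc{mi} returns an area of size $\Omega(m\sqrt{\log m})$. Half-width $2$ for the copies and $\sqrt{2\ln(40k)}$ for the others is feasible and has size $O(m)$. Thus the marginal distributions do not tell us how to divide the width among the variables.

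\subsection*{Contributions}
The results below assume a log-concave distribution, and those on \textsc{ProbCI} assume $\alpha\le1/5$. We make the following contributions.
\begin{itemize}
\item We prove an inequality for the points that lie in all but $l$ of $m$ convex sets. It implies that, after the intervals are slightly widened, almost all violations by covered vectors occur in a fixed set of $O(l)$ variables. The remaining variables can then be handled by convex optimization (Theorems~\ref{thm:ineq} and~\ref{thm:structure}).
\item We show that when the variances are equal and $l/m$ is small enough, $l$ can be reduced by any constant factor at almost no cost. If the distribution is also symmetric and its variables play interchangeable roles, \textsc{mi} is nearly optimal (Theorem~\ref{thm:few}).
\item As our main result, we give polynomial time $(1+\eps)$-approximations of two-sided \textsc{ProbCI}, for fixed $\alpha$ and $\eps$, using only samples. In general the area is allowed $(1+\eps)l$ violations. It needs only $l$ if $l$ is bounded, or if the variances are comparable and $l\le m/2$. We also obtain the ratio $O(\log(1/\alpha))$ with no extra violations and no such condition (Theorem~\ref{thm:main}).
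\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:def} states the problem. Sec.~\ref{sec:theory} contains the structural results and the main theorem, and Sec.~\ref{sec:alg} the algorithm. Sec.~\ref{sec:concl} discusses what remains open. The longer proofs are in the appendix.

\section{Related work}
\label{sec:related}

For $l=0$ and a finite data set, the problem was studied by Korpela, Puolam\"aki and Gionis~\cite{KPG}, who proved it NP-hard. Berg et al.~\cite{Berg} compute minimum width bands exactly with constraint solvers. For $l=0$ and $n$ data vectors, Tatti~\cite{Tatti} obtains the ratio $\sqrt n+1$ and gives conditional evidence against ratios of order below $n^{1/4}$. These results, like the question in \cite{KOPU}, concern arbitrary data sets. We answer the corresponding question for \textsc{ProbCI} under log-concavity, and make no claim about \textsc{CombCI} on arbitrary data. To our knowledge no ratio independent of $l$ and $m$ was known for \textsc{ProbCI} with $l>0$, even for Gaussians. Gao et al.~\cite{Gao} approximate small confidence sets of arbitrary distributions, but they compete in volume with Euclidean balls.

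In statistics, bands of optimal average width with $l=0$ are studied by Naiman~\cite{NaimanA} and by Freyberger and Rai~\cite{FR}. Naiman~\cite{NaimanB} also optimizes bands under a bound on the \emph{expected} amount of non-coverage, a constraint that involves only the marginals. Bands with a common marginal level are analyzed in \cite{MOPM} for $l=0$. Wolf and Wunderli~\cite{WW} construct such bands for $l>0$.

Our inequality extends the argument of Borell's lemma~\cite{Borell}, which concerns the dilates of one convex set, to a family of sets with exceptions. Counting violations is also related to order statistics. Lata{\l}a and Strzelecka~\cite{LS} estimate these up to constant factors for log-concave vectors with uncorrelated coordinates. We need arbitrary correlations and factors close to one. The algorithm uses three known techniques: exhaustive sampling~\cite{AKK}, randomized rounding~\cite{RT}, and Polyak's switching subgradient method~\cite{Polyak}. Our structural result is what makes them applicable.

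\section{Problem definition}
\label{sec:def}

Let $X=(X_1,\dots,X_m)$ be a random vector with distribution $F$.

\begin{Definition}
A \emph{confidence area} is a list $B=(I_1,\dots,I_m)$ of nonempty compact intervals, of widths $w_1,\dots,w_m$. Its \emph{size} is $A(B)=\sum_j w_j$. The \emph{error} $V_B(x)$ of $x\in\R^m$ is the number of $j$ with $x_j\notin I_j$. The \emph{coverage} of $B$ is $P_l(B)=\Pr[V_B(X)\le l]$. For a set $T$ of variables, $A_T(B)=\sum_{j\in T}w_j$.
\end{Definition}

\begin{Problem}[\textsc{ProbCI} \cite{KOPU}]
Given $\alpha\in(0,1)$ and an integer $0\le l<m$, minimize $A(B)$ subject to $P_l(B)\ge1-\alpha$.
\end{Problem}

An area that satisfies the constraint is \emph{$(\alpha,l)$-feasible}, and $\OPT(\alpha,l)$ is the infimum of the sizes of such areas. Our algorithms know $F$ only through independent samples. Running time counts samples, random choices and elementary operations on real numbers.

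\begin{Definition}
$F$ is \emph{log-concave} if, for all $0<\lambda<1$ and all Borel sets with $D\supseteq(1-\lambda)D_0+\lambda D_1$,
\begin{equation}\label{eq:lc}
F(D)\ge F(D_0)^{1-\lambda}F(D_1)^{\lambda}.
\end{equation}
\end{Definition}

Equivalently, $F$ has a log-concave density on an affine subspace~\cite{Borell,Prekopa}. Examples are all Gaussians, singular or not, and uniform distributions on convex bodies. Marginals of log-concave distributions are log-concave. By Pr\'ekopa's theorem~\cite{Prekopa}, if $\psi(x,u)$ is bounded and jointly log-concave, then $u\mapsto\E\psi(X,u)$ is log-concave. \emph{From now on $F$ is log-concave.}

Let $\mu_j$ and $\sigma_j$ be the mean and the standard deviation of $X_j$. A constant variable can be covered at no cost, so we assume $\sigma_j>0$. Korpela et al.\ point out that the objective is meaningful only if the variables have comparable scales. We quantify this as follows.

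\begin{Definition}
The pair $(F,l)$ is \emph{$\kappa$-balanced} if $\sum_j\sigma_j$ is at most $\kappa$ times the sum of the $m-l$ smallest $\sigma_j$.
\end{Definition}

For $l\le m/2$ one can take $\kappa=2\max_j\sigma_j/\min_j\sigma_j$. We assume balance only where we say so.

A \emph{frame} consists of centers $c_j$ and scales $s_j$ with $|c_j-\mu_j|\le\sigma_j/20$ and $\sigma_j\le s_j\le2\sigma_j$. The \emph{exact frame} has $c_j=\mu_j$ and $s_j=\sigma_j$. Given a frame, we number the variables so that $s_1\ge\dots\ge s_m$, and write
\[
Y_j=(X_j-c_j)/s_j,\qquad S_r=\sum_{j>r}s_j .
\]
A log-concave real variable with mean $\mu$ and variance $\sigma^2$ has density at most $1/\sigma$. It differs from $\mu$ by more than $t\sigma$ with probability at most $e^{1-t}$, and lies on each side of $\mu$ with probability at least $1/e$ \cite[Sec.~5]{LV}. Since $1/e-1/20>0.3$, every frame has these properties:
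\begin{itemize}
\item[(F1)] the density of $Y_j$ is at most $2$;
\item[(F2)] $\Pr[|Y_j|>t]\le e^{2-t}$ for all $t\ge0$;
\item[(F3)] every interval $I$ with $\Pr[X_j\in I]\ge0.7$ contains $c_j$.
\end{itemize}

\section{Theoretical observations}
\label{sec:theory}

\subsection{Where the violations occur}

For a closed convex set $K$ let $K^\delta=K+\delta(K-K)$. For an interval $I$ of width $w$, the interval $I^\delta$ is obtained by moving both endpoints outward by $\delta w$.

\begin{Theorem}\label{thm:ineq}
Let $F$ be a log-concave distribution on a Euclidean space, and let $K_1,\dots,K_m$ be nonempty closed convex sets. Let $G$ be the set of points that lie outside at most $l$ of them. Then for every $\delta>0$,
\[
\sum_{j=1}^m F(G\setminus K_j^\delta)^{\frac1{1+\delta}}\;F(G\cap K_j)^{\frac\delta{1+\delta}}\le 2l .
\]
\end{Theorem}

\begin{proof}
Let $G_2$ be the set of points outside at most $2l$ of the sets. Take $x\in G\setminus K_j^\delta$ and $y\in G\cap K_j$, and put $z=(x+\delta y)/(1+\delta)$. Every $K_i$ that contains $x$ and $y$ contains $z$, so $z\in G_2$. Also $z\notin K_j$, since otherwise $x=z+\delta(z-y)\in K_j^\delta$. By \eqref{eq:lc}, the $j$th term is at most $F(G_2\setminus K_j)$. No point belongs to more than $2l$ of the sets $G_2\setminus K_j$, so their measures add up to at most $2l$.
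\end{proof}

For any distribution, the numbers $F(G\setminus K_j^\delta)$ add up to at most $l$. The theorem says more because the exponent $1/(1+\delta)$ is less than one: a sequence whose powers of such an order have a bounded sum carries almost all of its mass in its largest terms.

The exponent cannot be lowered. Take independent standard exponential variables, $l=1$ and $K_j=\{x:0\le x_j\le\ln m\}$. Then $F(G\setminus K_j^\delta)\ge m^{-1-\delta}/e$ and $F(G\cap K_j)\ge1/4$, so with a smaller exponent the sum is unbounded in $m$. Nor can log-concavity be omitted. If $X$ is a uniformly random standard basis vector, $l=1$ and $K_j=\{x:x_j=0\}$, the sum has order $m^{\delta/(1+\delta)}$.

To apply the theorem we need a lower bound on sizes. Fix any frame.

\begin{Lemma}\label{lem:lower}
If $P_l(B)\ge3/4$, then $S_l\le3A(B)$.
\end{Lemma}

\begin{proof}
If $V_B(x)\le l$, then $\sum_j s_j\one[x_j\in I_j]\ge S_l$. Taking expectations and using (F1) gives $\frac34S_l\le2A(B)$.
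\end{proof}

In particular $\OPT(\alpha,l)>0$ for $\alpha\le1/4$ and $l<m$.

Next we replace the error by a convex quantity. Let $T$ be a nonempty set of variables. A nonnegative vector $u=(u_j^-,u_j^+)_{j\in T}$ describes the intervals $[c_j-u_j^-s_j,\;c_j+u_j^+s_j]$, $j\in T$. Let $A(u)$ be their total width and $V_u(x)$ the number of them that $x$ violates. With $y_j=(x_j-c_j)/s_j$, put
\[
\Phi_u(x)=\sum_{j\in T}\bigl((y_j-u_j^+)_++(-y_j-u_j^-)_+\bigr).
\]
This is the total scaled distance from $x$ to the intervals. It is jointly convex in $x$ and $u$.

\begin{Theorem}\label{thm:structure}
For every $\delta\in(0,1/2]$ there is a positive integer $M=M(\delta)\le\delta^{-O(1/\delta)}$ with the following property. Let $F$ be log-concave, let $P_l(B)\ge3/4$, and put $G=\{x:V_B(x)\le l\}$. For every frame and every nonempty $T$ there is $u\ge0$ such that
\[
A(u)\le(1+2\delta)A_T(B)+\delta Ml\max_{j\in T}s_j
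\qquad\text{and}\qquad
\E[\one_G\Phi_u]\le\delta^4l .
\]
\end{Theorem}

Here and below, functions inside an expectation are evaluated at $X$. If $T$ omits the first $2Ml$ variables, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:tailcost}
Ml\max_{j\in T}s_j\le S_l\le3A(B),\qquad\text{and hence}\qquad A(u)\le A_T(B)+5\delta A(B).
\end{equation}
So, at a small relative cost, the violations can be almost removed from all but the $2Ml$ variables of largest scale. That set of variables does not depend on $B$.

We will use $\Phi_u$ through the soft indicator
\[
\psi_u(x)=\exp(-\Phi_u(x)/\theta),\qquad\theta=\delta^3(l+1).
\]
We write $u+\delta$ for the vector obtained by adding $\delta$ to every entry of $u$.

\begin{Lemma}\label{lem:soft}
Let $\delta\in(0,1/2]$.
\begin{itemize}
\item[(i)] For every convex Borel set $Z$, the function $u\mapsto\E[\one_Z\psi_u]$ is log-concave.
\item[(ii)] For all $x$ and $u\ge0$, we have $1-\Phi_u(x)/\theta\le\psi_u(x)\le\delta+\one[V_{u+\delta}(x)\le2\delta l]$.
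\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) is Pr\'ekopa's theorem. The lower bound in (ii) is $e^{-t}\ge1-t$. For the upper bound suppose $\psi_u(x)>\delta$. Then $\Phi_u(x)<\theta\ln(1/\delta)\le\delta^2(l+1)$. As $\Phi_u\ge\delta V_{u+\delta}$, we get $V_{u+\delta}(x)<\delta(l+1)$. This forces $V_{u+\delta}(x)=0$ if $l=0$, and $V_{u+\delta}(x)\le2\delta l$ if $l\ge1$.
\end{proof}

\subsection{Confidence areas with few violations}

If the variances are equal and $l/m$ is small, Theorem~\ref{thm:structure} can be applied to all variables at once.

\begin{Theorem}\label{thm:few}
For $\alpha\in(0,1/5]$ and $\eps\in(0,1]$ there is $\beta>0$ with the following property. Let $F$ be log-concave with $\sigma_1=\dots=\sigma_m$, and let $l\le\beta m$. Then some $(\alpha,\lfloor\eps l\rfloor)$-feasible area has size at most $(1+\eps)\OPT(\alpha,l)$.

If $F$ is also invariant under $x\mapsto-x$ and under a transitive group of permutations of the variables, all intervals of this area can be taken equal to one interval $[-v,v]$.
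\end{Theorem}

In particular, for fixed $l$ and $\alpha\le 1/5$ we have $\OPT(\alpha,l)/\OPT(\alpha,0)\to1$ as $m\to\infty$, uniformly over log-concave distributions with equal variances. This contrasts with the large gains that \cite{KOPU} report for Cauchy data.

The second part covers, for instance, every centered stationary Gaussian sequence on a cycle. For such data and $l=o(m)$, the area that \textsc{mi} selects from the exact distribution is asymptotically optimal, whatever the correlations are.

\subsection{Complexity and approximability}

Our main result needs no symmetry and allows $l$ to be large.

\begin{Theorem}\label{thm:main}
Let $\alpha\in(0,1/5]$, $\eps\in(0,1]$ and $\kappa\ge1$. For each of the following tasks there is a randomized algorithm that, given $0\le l<m$, $\tau\in(0,1/2]$ and samples from an unknown log-concave distribution $F$ on $\R^m$, succeeds with probability at least $1-\tau$.
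\begin{itemize}
\item[(a)] Find an $(\alpha,\lfloor(1+\eps)l\rfloor)$-feasible area of size at most $(1+\eps)\OPT(\alpha,l)$.
\item[(b)] If $(F,l)$ is $\kappa$-balanced, find an $(\alpha,l)$-feasible area of size at most $(1+\eps)\OPT(\alpha,l)$.
\item[(c)] Find an $(\alpha,l)$-feasible area of size at most $C_0\ln(1/\alpha)\OPT(\alpha,l)$, where $C_0$ is an absolute constant.
\end{itemize}
The running time is at most $C\cdot(m\ln(2/\tau))^{O(1)}$. The exponent is an absolute constant, and $C$ depends only on $\alpha$, $\eps$ and, in (b), $\kappa$.
\end{Theorem}

If $\eps l<1$, the area in (a) is $(\alpha,l)$-feasible. Hence for every fixed $l$ we obtain an approximation scheme with no extra violations and no condition on the scales. All coverage guarantees refer to $F$ itself rather than to a training sample.

\section{Algorithms}
\label{sec:alg}

All three parts of Theorem~\ref{thm:main} call one algorithm, with adjusted values of $\alpha$ and $l$.

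\begin{Theorem}\label{thm:basic}
Let $F$ be log-concave, $\alpha\in(0,1/5]$, $\eps\in(0,1]$, $\tau\in(0,1/2]$ and $0\le l<m$. The algorithm of this section runs in time $C(\eps)(m\ln(2/\tau))^{O(1)}$. With probability at least $1-\tau$ it returns an area $B$ with
\[
A(B)\le(1+\eps)\OPT(\alpha,l)\qquad\text{and}\qquad\Pr[V_B(X)>(1+\eps)l]\le\alpha+\eps .
\]
\end{Theorem}

Put $\delta=\eps/17$ and $M=M(\delta)$. The algorithm first estimates a frame. From a batch of constant size, take the sample mean as $c_j$ and $3/2$ times the sample standard deviation as $s_j$. Standardized log-concave variables have bounded fourth moments, so by Chebyshev's inequality each estimate is in the required range with probability at least $0.9$. The medians over $O(\log(m/\tau))$ batches form a frame with probability at least $1-\tau/3$.

The first $h=\min\{m,2Ml\}$ variables form the \emph{head} $H$, and the others form the \emph{tail} $T$. A \emph{trial} makes a bounded number of random guesses and produces intervals for the head and then for the tail. A trial is abandoned if one of its steps is infeasible or undefined.

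\subsection{The head: sampling and rounding}

In the head, $l$ is a constant fraction of the number of variables. The error can therefore be estimated from a bounded number of them.

Let $\omega=\delta^2/(16M)$, and let $n_0$ be the least integer with $e^{2-n_0\omega}\le\delta^2/(4M)$. The grid of variable $j$ consists of the points $c_j+i\omega s_j$ for integers $|i|\le n_0$. Let $\mathcal I_j$ be the set of closed intervals with endpoints on this grid, single points included. The number $Q=|\mathcal I_j|$ depends only on $\delta$. Put $t=\lceil16M^2/\delta^6\rceil$.

If $h\le t$, choose an interval uniformly from each $\mathcal I_j$, $j\in H$. Call the resulting area on the head $B_H$, and put $U=V_{B_H}$. If $h>t$, proceed as follows.
\begin{enumerate}
\item Choose $j_1,\dots,j_t\in H$ and then $E_k\in\mathcal I_{j_k}$, uniformly and independently. Put
\[
U(x)=\frac ht\sum_{k=1}^t\one[x_{j_k}\notin E_k].
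\]
\item Draw $n=\lceil2M^2\delta^{-4}\ln(4Q^h)\rceil$ new samples, and let $\E_n$ denote the average over them. For weights $z_{j,I}\ge0$ with $\sum_{I\in\mathcal I_j}z_{j,I}=1$ for all $j\in H$, put $V_z(x)=\sum_{j,I}z_{j,I}\one[x_j\notin I]$. Solve
\begin{equation}\label{eq:lp}
\min\ \sum_{j,I}z_{j,I}\,|I|\qquad\text{subject to}\qquad\E_n|V_z-U|\le2\delta^2l ,
\end{equation}
where $|I|$ is the width of $I$.
\item Independently for each $j\in H$, choose the interval $I$ with probability $z_{j,I}$. This gives $B_H$.
\end{enumerate}
Problem \eqref{eq:lp} can be written as a linear program whose constraint matrix has entries $0$ and $\pm1$. It is therefore solvable in strongly polynomial time~\cite{Tardos}.

In both cases let $Z=\{x:U(x)\le(1+\delta)l\}$. Classify points by whether they lie below, in, or above each of the at most $t$ intervals that define $U$. This writes $Z$ as a disjoint union of at most $3^t$ convex \emph{cells} $Z_i$.

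\subsection{The tail: narrowing and widening}

This step is skipped if $T$ is empty. Otherwise we look for $u$ with small $A(u)$ and large $\E[\one_Z\psi_u]$. The latter is the sum of the functions $g_i(u)=\E[\one_{Z_i}\psi_u]$. Each $g_i$ is log-concave, so the problem becomes convex once we guess a target for each cell.

Choose the targets $\pi_i$ uniformly and independently among the multiples of $\delta3^{-t}$ in $[0,1]$. Ignore the cells with $\pi_i=0$, and for the others put $f_i(u)=\ln(\pi_i/g_i(u))$. Let
\[
d=2|T|,\qquad R=2+\ln(m/\delta^4),\qquad\Lambda=\sqrt d/\delta^3,\qquad\nu=\delta/(2\Lambda^2).
\]
Define $b\in\R^d$ by $b_j^\pm=s_j/S_h$, so that $A(u)=S_h\langle b,u\rangle$. Start from $u=(R,\dots,R)$ and repeat the following $\lfloor2dR^2/(\nu\delta)\rfloor+1$ times.
\begin{enumerate}
\item From new samples, estimate every $f_i(u)$ within $\delta$, and every $\nabla f_i(u)$ within $\delta/(2R)$ in the $\ell_1$ norm.
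\item If all estimated values $f_i(u)$ are at most $2\delta$, record $u$ and let $v=b$. Otherwise take an $i$ whose estimate exceeds $2\delta$, and let $v$ be the estimate of $\nabla f_i(u)$.
\item Replace $u$ by $u-\nu v$ and clip its entries to $[0,R]$.
\end{enumerate}
A step of the first kind narrows the intervals. A step of the second kind moves each endpoint outward according to how often it is crossed in a cell that misses its target. Finally take the recorded $u$ with least $A(u)$. The \emph{candidate} of the trial consists of $B_H$ and the tail intervals $u+\delta$.

\subsection{Choosing among the trials}

We show in the appendix that a trial gives a suitable candidate with probability at least
\[
p_0=\frac{\delta}{32}\,Q^{-t}\,(1+3^t/\delta)^{-3^t},
\]
which depends only on $\delta$. The algorithm makes $\lceil p_0^{-1}\ln(3/\tau)\rceil$ independent trials. It then estimates $\Pr[V_B(X)>(1+4\delta)l]$ for every candidate $B$, using enough new samples that with probability at least $1-\tau/3$ all estimates are correct within $\delta$. It returns the smallest candidate whose estimate is at most $\alpha+14\delta$.

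\section{Concluding remarks}
\label{sec:concl}

Allowing violations destroys the convexity of the minimum width problem. For log-concave data the loss is confined, up to a small error, to a number of variables proportional to $l$, and on those variables sampling is effective. This gives guarantees that deteriorate with neither $l$ nor $m$.

The results settle a question of complexity, and do not yet give a practical method. The constant $1/p_0$ is enormous, and we report no experiments. We do not know whether the running time can be made polynomial in $1/\eps$. We also do not know whether balance is needed in Theorem~\ref{thm:main}(b). Removing it would include the case $l=m-1$, which asks for slabs of least total width that cover most of a log-concave measure. Finally, our results do not apply to heavy tails or to rare local anomalies. Theorem~\ref{thm:few} suggests that it is for such data that a small number of allowed violations is most useful.

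\begin{small}
\begin{thebibliography}{99}

\bibitem{AKK} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.}, 58:193--210, 1999.

\bibitem{Berg} J.~Berg, E.~Oikarinen, M.~J\"arvisalo, and K.~Puolam\"aki. Minimum-width confidence bands via constraint optimization. In \emph{Principles and Practice of Constraint Programming}, 2017.

\bibitem{Borell} C.~Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12:239--252, 1974.

\bibitem{FR} J.~Freyberger and Y.~Rai. Uniform confidence bands: characterization and optimality. \emph{J. Econometrics}, 204:119--130, 2018.

\bibitem{Gao} C.~Gao, L.~Shan, V.~Srinivas, and A.~Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

\bibitem{KOPU} J.~Korpela, E.~Oikarinen, K.~Puolam\"aki, and A.~Ukkonen. Multivariate confidence intervals. In \emph{SIAM International Conference on Data Mining}, 2017. Extended version: arXiv:1701.05763.

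\bibitem{KPG} J.~Korpela, K.~Puolam\"aki, and A.~Gionis. Confidence bands for time series data. \emph{Data Min. Knowl. Discov.}, 28:1530--1553, 2014.

\bibitem{LS} R.~Lata{\l}a and M.~Strzelecka. Two-sided estimates for order statistics of log-concave random vectors. arXiv:1901.01587, 2019.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358, 2007.

\bibitem{MOPM} J.~L. Montiel Olea and M.~Plagborg-M{\o}ller. Simultaneous confidence bands: theory, implementation, and an application to SVARs. \emph{J. Appl. Econometrics}, 34:1--17, 2019.

\bibitem{NaimanA} D.~Q. Naiman. Average width optimality of simultaneous confidence bounds. \emph{Ann. Statist.}, 12:1199--1214, 1984.

\bibitem{NaimanB} D.~Q. Naiman. Optimal simultaneous confidence bounds. \emph{Ann. Statist.}, 12:702--715, 1984.

\bibitem{Polyak} B.~T. Polyak. A general method of solving extremum problems. \emph{Soviet Math. Dokl.}, 8:593--597, 1967.

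\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{RT} P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica}, 7:365--374, 1987.

\bibitem{Tardos} \'E.~Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. \emph{Oper. Res.}, 34:250--256, 1986.

\bibitem{Tatti} N.~Tatti. Approximation algorithms for confidence bands for time series. arXiv:2112.06225, 2021.

\bibitem{WW} M.~Wolf and D.~Wunderli. Bootstrap joint prediction regions. \emph{J. Time Series Anal.}, 36:352--376, 2015.

\end{thebibliography}
\end{small}

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:structure}}

We first set aside the variables that are often violated. In Lemmas~\ref{lem:work}--\ref{lem:repair}, the frame is arbitrary and $l$ is any nonnegative integer.

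\begin{Lemma}\label{lem:work}
Let $P_l(B)\ge3/4$, $G=\{V_B\le l\}$, $0<\eta\le1/20$ and $\delta>0$. Put
\[
J=\{j:\Pr[X\in G,\ X_j\notin I_j]>\eta\},\qquad q_j=\Pr[X\in G,\ X_j\notin I_j^\delta].
\]
Then $|J|\le l/\eta$. For $j\notin J$ we have $c_j\in I_j$ and $q_j\le\eta$. Moreover, $\sum_{j\notin J}q_j^{1/(1+\delta)}\le3l$.
\end{Lemma}

\begin{proof}
The probabilities that define $J$ add up to $\E[\one_GV_B]\le l$, which bounds $|J|$. For $j\notin J$ we have $q_j\le\eta$ and $\Pr[X\in G,\ X_j\in I_j]\ge0.7$, so $c_j\in I_j$ by (F3). Theorem~\ref{thm:ineq} with $K_j=\{x:x_j\in I_j\}$ bounds the sum by $2l/0.7\le3l$.
\end{proof}

To prove the theorem, put
\[
p=2+\frac2\delta,\qquad\eta=\Bigl(\frac{\delta^4}{6(p+2)}\Bigr)^{p},\qquad L=2+\ln\frac2{\eta\delta^4},\qquad M=\Bigl\lceil\frac{2L}{\eta\delta}\Bigr\rceil .
\]
Then $M\le\delta^{-O(1/\delta)}$. Take $J$ and $q_j$ from Lemma~\ref{lem:work}. Give $j\in T\setminus J$ the interval $I_j^\delta$, and give $j\in T\cap J$ the interval $[c_j-Ls_j,c_j+Ls_j]$. Each interval contains its $c_j$, so together they are described by some $u\ge0$. The bound on $A(u)$ follows from $2L|J|\le\delta Ml$.

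By (F2), a variable $j\in T\cap J$ contributes at most $\E(|Y_j|-L)_+\le e^{2-L}$ to $\E[\one_G\Phi_u]$. The total over these variables is at most $(l/\eta)e^{2-L}=\delta^4l/2$.

A variable $j\in T\setminus J$ contributes at most $\E\bigl[|Y_j|\,\one[X\in G,\ X_j\notin I_j^\delta]\bigr]$. By (F2), $|Y_j|$ is stochastically dominated by $2$ plus a standard exponential variable, so $(\E|Y_j|^p)^{1/p}\le p+2$. Since $1-1/p=1/p+1/(1+\delta)$, H\"older's inequality bounds the contribution by
\[
(p+2)\,q_j^{1-1/p}\le(p+2)\,\eta^{1/p}\,q_j^{1/(1+\delta)}=\frac{\delta^4}{6}\,q_j^{1/(1+\delta)} .
\]
By Lemma~\ref{lem:work} these terms add up to at most $\delta^4l/2$. \qed

\subsection{Changing $\alpha$ and $l$}

The next two lemmas show that a little extra width buys a little more coverage with slightly fewer violations. We first construct a wide area that is rarely violated, and then mix a small amount of it into a given area.

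\begin{Lemma}\label{lem:wide}
There is an absolute constant $C_1\ge1$ with the following property. If $P_l(B)\ge3/4$ and $\zeta,\xi\in(0,1/2]$, then some area $W$ satisfies
\[
\Pr[V_W(X)>\zeta l]\le\xi,\qquad A(W)\le C_1\ln(1/\zeta)\ln(1/\xi)\,\bigl(A(B)+S_0\bigr).
\]
\end{Lemma}

\begin{proof}
Let $L=2\ln(6400/\zeta)$. Let $B^+$ have intervals $I_j^+$ with midpoint $c_j$ and half-width $2w_j+Ls_j$. Apply Lemma~\ref{lem:work} with $\eta=1/20$ and $\delta=1$. By (F2), every $I_j^+$ is violated with probability at most $e^{2-L}$. For $j\notin J$ we have $c_j\in I_j$, hence $I_j^1\subseteq I_j^+$, and so
\[
\Pr[X\in G,\ X_j\notin I_j^+]\le\min\{q_j,e^{2-L}\}\le q_j^{1/2}e^{1-L/2}.
\]
Summing over all $j$ gives
\[
\E[\one_GV_{B^+}]\le20le^{2-L}+3le^{1-L/2}\le160e^{-L/2}l=\zeta l/40 .
\]
By Markov's inequality, $D=\{V_{B^+}\le\zeta l/2\}$ has $F(D)\ge3/4-1/20=0.7$. This also holds for $l=0$, when the expectation is zero.

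Let $t=\log_2(1/\xi)\ge1$, and let $W$ have the intervals $(I_j^+)^t$. Its size is $(1+2t)(4A(B)+2LS_0)$, which satisfies the stated bound. Suppose $V_W(x)>\zeta l$ and $y\in D$. For more than $\zeta l/2$ indices $j$ we have $x_j\notin(I_j^+)^t$ and $y_j\in I_j^+$. As in the proof of Theorem~\ref{thm:ineq}, the point $z=(x+ty)/(1+t)$ has $z_j\notin I_j^+$ for each of them. Thus $z\notin D$, and \eqref{eq:lc} gives
\[
\Pr[V_W(X)>\zeta l]^{1/(1+t)}\;0.7^{\,t/(1+t)}\le0.3 .
\]
Hence $\Pr[V_W(X)>\zeta l]\le(3/7)^t\le\xi$.
\end{proof}

\begin{Lemma}\label{lem:repair}
For $\alpha\in(0,1/5]$, $\eps\in(0,1]$ and $\kappa\ge1$ there is a positive $\gamma=\gamma(\alpha,\eps,\kappa)<\min\{\alpha,\eps\}$ with the following property. If
\[
P_l(B)\ge1-\alpha-\gamma,\qquad A(B)\le a,\qquad S_0\le\kappa a,
\]
then some area $B'$ has $A(B')\le(1+\eps)a$ and $P_{l-\lfloor\gamma l\rfloor}(B')\ge1-\alpha+\gamma$.
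\end{Lemma}

\begin{proof}
For $\gamma\in(0,1/20]$ put $\Gamma=C_1(1+\kappa)\ln^2(1/\gamma)$ and $\rho=\eps/(4\Gamma)\le\eps/4$. Since $\gamma\ln^4(1/\gamma)\to0$ as $\gamma\to0$, we can fix $\gamma$ so that
\begin{equation}\label{eq:gamma}
\gamma\le\alpha\rho^2/50 .
\end{equation}
We have $P_l(B)\ge3/4$. Lemma~\ref{lem:wide} with $\zeta=\xi=\gamma$ gives $W$ with $A(W)\le\Gamma a$ and $P_{\lfloor\gamma l\rfloor}(W)\ge1-\gamma$.

\emph{Reducing the number of violations.} Let $l_1=l-2\lfloor\gamma l\rfloor$. We claim that some area $B_1$ satisfies
\begin{equation}\label{eq:B1}
A(B_1)\le a+3\rho\Gamma a,\qquad P_{l_1}(B_1)\ge1-\alpha-26\gamma/\rho .
\end{equation}
If $\gamma l<1$, take $B_1=B$. Otherwise form $B_1$ by replacing each interval of $B$, independently with probability $\rho$, by the corresponding interval of $W$. The set $D=\{V_B\le l,\ V_W\le\gamma l\}$ has measure at least $1-\alpha-2\gamma$.

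For fixed $x\in D$, the error $V_{B_1}(x)$ is a sum of independent indicators. Its mean is at most $(1-\rho)l+\gamma l\le l_1-\rho l/2$, because $\gamma\le\rho/6$. Its variance is at most $\rho(V_B(x)+V_W(x))\le2\rho l$. By Chebyshev's inequality it exceeds $l_1$ with probability at most $8/(\rho l)\le8\gamma/\rho$.

Thus $F(D\cap\{V_{B_1}>l_1\})$ has expectation at most $8\gamma/\rho$. The total width of the inserted intervals has expectation at most $\rho\Gamma a$. By Markov's inequality there is an outcome in which neither quantity exceeds three times its bound. This outcome satisfies \eqref{eq:B1}.

\emph{Increasing the coverage.} Let $B'=(1-\rho)B_1+\rho W$, taken interval by interval. Then $A(B')\le a+4\rho\Gamma a=(1+\eps)a$. For all $x$ and $y$,
\[
V_{B'}((1-\rho)x+\rho y)\le V_{B_1}(x)+V_W(y).
\]
Using \eqref{eq:lc}, $1-\alpha\ge4/5$ and $(1-\alpha)^{-\rho}\ge1+\alpha\rho$, we obtain
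\begin{align*}
P_{l-\lfloor\gamma l\rfloor}(B')&\ge(1-\alpha-26\gamma/\rho)^{1-\rho}(1-\gamma)^\rho\\
&\ge(1-\alpha)^{1-\rho}(1-33\gamma/\rho)\ \ge\ 1-\alpha+\tfrac45\alpha\rho-33\gamma/\rho .
\end{align*}
By \eqref{eq:gamma} this is at least $1-\alpha+\gamma$.
\end{proof}

The condition $S_0\le\kappa a$ can fail when the scales differ widely. In that case the variables of largest scale are seldom inside their intervals, and little is lost by giving them up.

\begin{Lemma}\label{lem:drop}
Fix a frame. Let $l<m$, $P_l(B)\ge3/4$, $a=A(B)$ and $\kappa>3$. Let $r=r(\kappa)$ be the least $r\ge0$ with $S_r\le\kappa a$, and let $N_r$ be the number of $j\le r$ with $X_j\in I_j$. Then $r\le l$ and
\[
\E N_r\le\frac{2\min\{l,\ l-r+1\}}{\kappa-3}.
\]
\end{Lemma}

\begin{proof}
Lemma~\ref{lem:lower} gives $S_l\le3a$, so $r\le l$. If $r=0$, then $N_r=0$. If $r\ge1$, then $l-r+1\le l$ and $\kappa a<S_{r-1}\le(l-r+1)s_r+3a$. By (F1), $\E N_r\le\sum_{j\le r}2w_j/s_j\le2a/s_r$, and the bound follows.
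\end{proof}

Note that if $V_B(X)\le l$, then at most $l-r+N_r$ of the variables $j>r$ are violated.

\subsection{Proof of Theorem~\ref{thm:few}}

Use the exact frame, and let $\sigma$ be the common standard deviation. Put $\gamma=\gamma(\alpha,\eps,6)$, $\delta=\gamma/2$, $M=M(\delta)$ and $\beta=1/(2M)$. Let $B$ be any $(\alpha,l)$-feasible area, of size $a$. Since $l\le m/2$, Lemma~\ref{lem:lower} gives $S_0\le2S_l\le6a$. By Lemma~\ref{lem:repair} some $B'$ has $A(B')\le(1+\eps)a$ and $P_l(B')\ge1-\alpha+2\delta$.

Apply Theorem~\ref{thm:structure} to $B'$, with $T$ the set of all variables. We have $Ml\sigma\le S_0/2\le3a$. Together with the lower bound of Lemma~\ref{lem:soft}(ii), this gives $u$ with
\[
A(u)\le(1+2\delta)(1+\eps)a+3\delta a,\qquad\E\psi_u\ge1-\alpha+\delta .
\]
Under the additional invariance assumptions, the symmetries of $F$ permute the $2m$ entries of $u$ transitively, and they preserve $A(u)$ and $\E\psi_u$. In that case replace $u$ by the average over its orbit. All entries become equal, $A(u)$ is unchanged, and by Lemma~\ref{lem:soft}(i) the value $\E\psi_u$ does not decrease.

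By Lemma~\ref{lem:soft}(ii), with probability at least $1-\alpha$ the area $u+\delta$ has error at most $2\delta l\le\eps l$. Its size is
\[
A(u)+2\delta S_0\le(1+\eps)^2a+15\delta a\le(1+11\eps)a .
\]
The theorem follows by using $\eps/12$ in place of $\eps$ and taking $a$ close enough to $\OPT(\alpha,l)$. \qed

\subsection{Proof of Theorem~\ref{thm:basic}}

Condition on the estimated centers and scales, and suppose that they form a frame. Fix an $(\alpha,l)$-feasible area $B^*=(I_1^*,\dots,I_m^*)$ of size $a\le(1+\delta)\OPT(\alpha,l)$. Let $G=\{V_{B^*}\le l\}$. We analyze one trial.

\begin{Lemma}\label{lem:head}
With probability at least $\delta Q^{-t}/16$, the head step gives $B_H$ and $Z$ with
\[
A(B_H)\le(1+\delta)A_H(B^*),\qquad F(G\setminus Z)\le2\delta,\qquad F\bigl(Z\cap\{V_{B_H}>(1+2\delta)l\}\bigr)\le4\delta .
\]
\end{Lemma}

\begin{proof}
If $l=0$, the head is empty and $Z=\R^m$, so there is nothing to prove. Let $l\ge1$. By Markov's inequality, the last two claims follow from
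\begin{equation}\label{eq:head}
\E(U-V_{B^*})_+\le2\delta^2l,\qquad\E|V_{B_H}-U|\le4\delta^2l .
\end{equation}

For $j\in H$ let $\tilde I_j$ be the convex hull of the grid points in $I_j^*$, or $\{c_j\}$ if there are none. These intervals form an area $\tilde B$ on the head, with $A(\tilde B)\le A_H(B^*)$. Within the range of the grid, $I_j^*\setminus\tilde I_j$ consists of at most two pieces, each of length at most $\omega s_j$. By (F1) and (F2),
\[
\Pr[X_j\in I_j^*\setminus\tilde I_j]\le4\omega+e^{2-n_0\omega}\le\delta^2/(2M).
\]
Since $h\le2Ml$, it follows that
\begin{equation}\label{eq:grid}
\E(V_{\tilde B}-V_{B^*})_+\le\delta^2l .
\end{equation}
If $h\le t$, then $B_H=\tilde B$ with probability at least $Q^{-t}$, and all claims hold.

Now let $h>t$. We will use twice that
\begin{equation}\label{eq:sd}
\frac{\sqrt h}{2}\le\frac{h}{2\sqrt t}\le\frac{\delta^3l}{4}.
\end{equation}
Whatever indices are drawn, with probability $Q^{-t}$ we have $E_k=\tilde I_{j_k}$ for all $k$. Condition on this event, which leaves the indices independent and uniform. For fixed $x$, the value $U(x)$ then has mean $V_{\tilde B}(x)$ and standard deviation at most $h/(2\sqrt t)$. By \eqref{eq:sd}, Fubini's theorem and Markov's inequality, with probability at least $1/2$ the indices satisfy $\E|U-V_{\tilde B}|\le\delta^2l$. With \eqref{eq:grid}, this gives the first part of \eqref{eq:head}.

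Fix such a $U$. There are $Q^h$ areas $B$ on the head with intervals in the sets $\mathcal I_j$, and each has $|V_B-U|\le2Ml$. By Hoeffding's inequality and the choice of $n$, with probability at least $1/2$ all of them satisfy
\begin{equation}\label{eq:unif}
\bigl|\,\E_n|V_B-U|-\E|V_B-U|\,\bigr|\le\delta^2l .
\end{equation}
Then $\tilde B$ is feasible for \eqref{eq:lp}, whose value is therefore at most $A_H(B^*)$.

Consider the rounding. The expected size of $B_H$ is the value of \eqref{eq:lp}. So $A(B_H)>(1+\delta)A_H(B^*)$ has probability at most $1/(1+\delta)\le1-\delta/2$. For fixed $x$, the error $V_{B_H}(x)$ has mean $V_z(x)$ and standard deviation at most $\sqrt h/2$. By \eqref{eq:sd}, the event $\E_n|V_{B_H}-V_z|>\delta^2l$ has probability at most $\delta/4$. With probability at least $\delta/4$ neither event occurs. Then $\E_n|V_{B_H}-U|\le3\delta^2l$, and \eqref{eq:unif} gives the second part of \eqref{eq:head}.
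\end{proof}

\begin{Lemma}\label{lem:tail}
Let $T$ be nonempty, and fix $Z$ with its cells and any $u^*\in[0,R]^d$. The tail step can be run in time $C(\delta)m^{O(1)}$ so that, with probability at least $\frac12(1+3^t/\delta)^{-3^t}$, its output $u$ satisfies
\[
A(u)\le A(u^*)+\delta S_h,\qquad\E[\one_Z\psi_u]\ge\E[\one_Z\psi_{u^*}]-4\delta .
\]
\end{Lemma}

\begin{proof}
With probability at least $(1+3^t/\delta)^{-3^t}$, all targets satisfy $\pi_i\le g_i(u^*)<\pi_i+\delta3^{-t}$. Assume this, and consider the cells with $\pi_i>0$. For them $g_i>0$ everywhere, $f_i(u^*)\le0$, and $f_i$ is convex by Lemma~\ref{lem:soft}(i). As the $Y_j$ have no atoms, $f_i$ is continuously differentiable, with
\[
\frac{\partial f_i}{\partial u_j^\pm}=-\frac{\E\bigl[\one_{Z_i}\psi_u\,\one[\pm Y_j>u_j^\pm]\bigr]}{\theta\,\E[\one_{Z_i}\psi_u]}\in[-\delta^{-3},0].
\]
We estimate $f_i$ and its derivatives by replacing the expectations with averages over a common sample. The estimated derivatives then also lie in $[-\delta^{-3},0]$. Since $\|b\|_2\le\|b\|_1=2$, every direction $v$ has $\|v\|_2\le\Lambda$.

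\emph{The estimates need only polynomially many samples.} We claim that as long as all earlier estimates were accurate, the current point has $f_i(u)\le4\delta$ for all $i$. This holds at the start, because $f_i$ is nonincreasing in each entry and $u^*\le(R,\dots,R)$. A widening step does not increase any $f_i$. A narrowing step starts from a point with all $f_i\le3\delta$, and increases each by at most $2\nu\delta^{-3}\le\delta$. This proves the claim.

Hence $g_i(u)\ge\delta3^{-t}/2$ throughout. All averaged quantities lie in $[0,1]$, and the number of rounds is $C(\delta)m^{O(1)}$. By Hoeffding's inequality, $C(\delta)m^{O(1)}$ samples per round make all estimates accurate with probability at least $1/2$. Assume that they are.

\emph{Some recorded point is cheap.} Suppose that every recorded $u$ has $\langle b,u-u^*\rangle>\delta$. In a widening step, convexity gives
\[
\langle\nabla f_i(u),u-u^*\rangle\ge f_i(u)-f_i(u^*)>\delta ,
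\]
and using the estimated gradient changes the left side by at most $\delta/2$. So every step has $\langle v,u-u^*\rangle\ge\delta/2$. Clipping does not increase the distance to $u^*$. Therefore every round decreases $\|u-u^*\|_2^2$ by at least $\nu\delta-\nu^2\Lambda^2=\nu\delta/2$. The initial value is at most $dR^2$, which is incompatible with the number of rounds. Hence the output has $A(u)\le A(u^*)+\delta S_h$.

Every recorded point has $f_i(u)\le3\delta$, so $g_i(u)\ge(1-3\delta)\pi_i$. Finally, $\E[\one_Z\psi_{u^*}]-\delta\le\sum_i\pi_i\le1$, and the second claim follows by summing over the cells.
\end{proof}

Suppose that $T$ is nonempty. Take the vector that Theorem~\ref{thm:structure} gives for $B^*$ and $T$, and let $u^*$ be the result of clipping its entries to $[0,R]$. Clipping does not increase the size. By (F2) it increases $\E[\one_G\Phi_u]$ by at most $me^{2-R}=\delta^4$. Thus $\E[\one_G\Phi_{u^*}]\le\delta^4(l+1)=\delta\theta$. By \eqref{eq:tailcost} and Lemma~\ref{lem:soft}(ii),
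\[
A(u^*)\le A_T(B^*)+5\delta a,\qquad\E[\one_G\psi_{u^*}]\ge1-\alpha-\delta .
\]

With probability at least $p_0$ the conclusions of Lemmas~\ref{lem:head} and~\ref{lem:tail} both hold. Then $\E[\one_Z\psi_{u^*}]\ge1-\alpha-3\delta$ and $\E[\one_Z\psi_u]\ge1-\alpha-7\delta$. By Lemma~\ref{lem:soft}(ii), the set $Z\cap\{V_{u+\delta}\le2\delta l\}$ has measure at least $1-\alpha-8\delta$. Outside a part of measure at most $4\delta$, its points have head error at most $(1+2\delta)l$. For the size, $S_h\le S_l\le3a$ gives
\[
A(u+\delta)\le A(u^*)+3\delta S_h\le A_T(B^*)+14\delta a .
\]
The candidate $B$ therefore satisfies
\begin{equation}\label{eq:good}
A(B)\le(1+15\delta)a,\qquad\Pr[V_B(X)>(1+4\delta)l]\le\alpha+12\delta .
\end{equation}
If $T$ is empty, \eqref{eq:good} follows from Lemma~\ref{lem:head} alone.

With probability at least $1-\tau$, the frame is valid, some trial satisfies \eqref{eq:good}, and all final estimates are accurate. That candidate then passes the final test. The returned area has size at most
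\[
(1+15\delta)(1+\delta)\OPT(\alpha,l)\le(1+17\delta)\OPT(\alpha,l),
\]
and its error exceeds $(1+4\delta)l$ with probability at most $\alpha+15\delta$. As $\eps=17\delta$, both claims follow. Each trial takes time $C(\delta)m^{O(1)}$ whatever its guesses are, and the sample size for the final test follows from Hoeffding's inequality. This gives the running time. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

In (a) and (b) we prove the claims with a constant multiple of $\eps$ in place of $\eps$, which suffices. Throughout, $B$ is an arbitrary $(\alpha,l)$-feasible area and $a=A(B)$.

\paragraph{Part (a).}
Define constants by
\[
\kappa_0=4,\qquad\gamma_i=\gamma(\alpha,\eps,\kappa_i),\qquad\kappa_{i+1}=\kappa_i+\frac2{\eps\gamma_i}\qquad(0\le i<\lceil1/\eps\rceil),
\]
and let $\gamma=\min_i\gamma_i$. Put $l'=l+\lfloor2\eps l\rfloor$. If $l'\ge m$, return any area of size zero. Otherwise we claim that
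\begin{equation}\label{eq:parta}
\OPT(\alpha-\gamma,l')\le(1+\eps)\OPT(\alpha,l).
\end{equation}

Use the exact frame, and let $r_i=r(\kappa_i)$ as in Lemma~\ref{lem:drop}. These numbers lie in $[0,l]$ and are nonincreasing. So some $i<\lceil1/\eps\rceil$ has $r_i-r_{i+1}\le\eps l$. By Lemma~\ref{lem:drop}, $\E N_{r_{i+1}}\le\eps\gamma_il$. Hence, with probability at least $1-\gamma_i$,
\[
N_{r_i}\le N_{r_{i+1}}+\eps l\le2\eps l .
\]
It follows that the restriction of $B$ to the variables $j>r_i$ has error at most $l'-r_i$ with probability at least $1-\alpha-\gamma_i$.

These variables have a log-concave marginal, and their scales add up to $S_{r_i}\le\kappa_ia$. Lemma~\ref{lem:repair} gives an area on them, of size at most $(1+\eps)a$, whose error is at most $l'-r_i$ with probability at least $1-\alpha+\gamma_i$. Adding one-point intervals for the first $r_i$ variables and taking the infimum over $B$ proves \eqref{eq:parta}.

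Run the algorithm of Theorem~\ref{thm:basic} with parameters $\alpha-\gamma$ and $l'$, and accuracy $\gamma<\eps$. Its output has size at most $(1+\eps)^2\OPT(\alpha,l)$. Its error exceeds $(1+\eps)(1+2\eps)l$ with probability at most $\alpha$.

\paragraph{Part (b).}
In the exact frame, balance and Lemma~\ref{lem:lower} give $S_0\le3\kappa a$. Let $\gamma=\gamma(\alpha,\eps,3\kappa)$ and $l'=l-\lfloor\gamma l\rfloor$. By Lemma~\ref{lem:repair},
\[
\OPT(\alpha-\gamma,l')\le(1+\eps)\OPT(\alpha,l).
\]
Run the algorithm of Theorem~\ref{thm:basic} with parameters $\alpha-\gamma$ and $l'$, and accuracy $\gamma$. Since $\lfloor(1+\gamma)l'\rfloor=l'+\lfloor\gamma l'\rfloor\le l$, the output is $(\alpha,l)$-feasible. Its size is at most $(1+\eps)^2\OPT(\alpha,l)$.

\paragraph{Part (c).}
Estimate a frame, with failure probability $\tau/2$. For each $r=0,\dots,l$, give the first $r$ variables one-point intervals. On the other variables run the algorithm of Theorem~\ref{thm:basic} with parameters $\alpha/2$ and $\lfloor(l-r)/2\rfloor$, accuracy $\alpha/2$, and failure probability $\tau/(2m)$. Return the smallest of the resulting areas. If no step fails, each of them has error at most $r+(l-r)=l$ with probability at least $1-\alpha$.

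To bound the size, take $r=r(43)$ in Lemma~\ref{lem:drop}, for the estimated frame. By Markov's inequality, $\Pr[N_r\ge l-r+1]\le1/20$. So the restriction of $B$ to the variables $j>r$ has error at most $2(l-r)$ with probability at least $4/5-1/20=3/4$. The scales of these variables add up to at most $43a$.

Apply Lemma~\ref{lem:wide} to their marginal, with $2(l-r)$ in place of $l$, $\zeta=1/4$ and $\xi=\alpha/2$. It gives an $(\alpha/2,\lfloor(l-r)/2\rfloor)$-feasible area on them of size at most $44\,C_1\ln4\,\ln(2/\alpha)\,a$. The run for this $r$ returns an area at most twice as large. Taking the infimum over $B$ completes the proof. \qed

\end{document}
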